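# Returns to Abandoned Moves: A Short Proof of the Dubey–Haimanko Convergence Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite game with perfect information and chance moves, let the players repeatedly revise their strategies, correcting their conjectures about one another by what they observe. Suppose each observes the play at a fixed infinite set of dates. Dubey and Haimanko showed that the outcome almost surely settles at a Nash outcome in two cases. In the first, players best respond infinitely often and change their behavior in a subgame only for a strict conjectured gain there; strategies and conjectures then settle too, at a self-confirming equilibrium. In the second, no player is indifferent between distinct outcomes, and players observe only plays and always best respond. We prove both theorems in full from one observation: a player cannot keep returning to abandoned moves if each return lowers the payoff he expects.

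**Key Words:** perfect information, learning, self-confirming equilibrium, Nash outcome, finite-time convergence.

**JEL Classification:** C72.

## 1 Introduction

Let a finite game with perfect information be played again and again. Each player carries a pure strategy and a conjecture of his rivals' pure strategies. After each play he overwrites his conjecture wherever he has seen a true move, and he may then revise his strategy. Dubey and Haimanko (2000) proved two convergence theorems for this process.[^1] Both assume that every player watches the play at a fixed infinite set of dates, and both hold with probability one.

In Theorem 1, payoffs are arbitrary and players may also see moves off the play. Each player best responds infinitely often, and alters his behavior in a subgame only for a strict conjectured gain there. Strategies and conjectures then stop changing, at a self-confirming equilibrium (SCE) with a Nash outcome. Theorem 2 drops the constraint on revisions. It assumes instead that no player is indifferent between distinct outcomes, that players see nothing but plays, and that they best respond at every date. The outcome then stops changing and is Nash.

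We give one argument for both. Watch a single position. Suppose its owner abandons a move at date $l$ and first returns to it at date $m$. If his conjectures beyond that move have not changed, then what he expects at $m$ was on offer at $l$, and he turned it down. If the refusal was strict, he expects less at $m$ than at $l$. A player who never settles must go on returning, but his expectations cannot fall forever (Lemma 2). For Theorem 1 we watch a last unsettled position, and for Theorem 2 a first one.

The original proofs rest on two separate inductions over games. The one for Theorem 2 distinguishes personal from chance roots, tracks a vector of optimal continuation values, and passes its hypotheses to a subgame after conditioning on a random stabilization time. None of this is needed here: we stay in one game, with one realization of the process, and compare two payoffs. The saving is largest for Theorem 2. The original proof of Theorem 1 was already brief, and that theorem now comes from the same lemma.

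Several ingredients are borrowed. Dubey and Haimanko already use the facts that settled subgames leave nothing to gain by cycling, and that conjectures about an unvisited subgame are frozen. Bottom-up arguments like the first also appear in Brihaye et al. (2017) and Milchtaich (2026). The idea of looking at a first return comes from Le Roux and Pauly (2020), who apply it to entire plays, through an inductive lemma, to reprove the termination theorem of Kukushkin (2002). Their dynamics has no chance moves and allows changes only along the intended play, so it does not cover the theorems here. The construction in Lemma 1 is that of Dubey and Haimanko; see Fudenberg and Levine (1993) and Kamada (2010) for more general games. No result from these papers is assumed below.

[^1]: Theorem numbers and comparisons refer to that discussion paper. I have not been able to consult the proofs in the journal version, Dubey and Haimanko (2004).

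## 2 Self-Confirming and Nash Outcomes

The game is a finite rooted tree, with payoffs at the terminal nodes. Every other node belongs to chance or to a player in $N=\{1,\dots,n\}$. Let $P^i$ be the set of nodes of player $i$, and call the elements of $P=\bigcup_{i\in N}P^i$ *positions*. We identify a move with the node to which it leads. Chance moves independently at its nodes and gives each move positive probability. This defines a distribution $\sigma$ with full support on the set $S^0$ of its pure strategies.

A strategy $t\in S^i$ assigns a move to each position in $P^i$. A profile $s\in S=S^1\times\dots\times S^n$ thus assigns a move $s[\alpha]$ to each position $\alpha$. Replacing the strategy of $i$ by $t$ gives the profile $(s\mid t)$. Together with $s^0\in S^0$, the profile $s$ determines a *play* $\pi(s,s^0)$, a path from the root to a terminal node. The *outcome* $\Pi(s)$ is the set of nodes on these plays as $s^0$ ranges over $S^0$. The expected payoff $u^i(s)$ depends only on $\Pi(s)$.

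Write $\Gamma_\alpha$ for the subgame consisting of $\alpha$ and its followers, and $u^i_\alpha(s)$ for the expected payoff to $i$ when play starts at $\alpha$. If $\alpha\in\Pi(s)$ and the profile $r$ agrees with $s$ outside $\Gamma_\alpha$, then

$$u^i(r)-u^i(s)=p\,\big(u^i_\alpha(r)-u^i_\alpha(s)\big), \tag{1}$$

where $p>0$ is the probability of reaching $\alpha$ under $s$.

Player $i$ *best responds in* $s$ if $u^i(s)\ge u^i(s\mid t)$ for all $t\in S^i$. A *Nash equilibrium* (NE) is a profile in which every player best responds.

A *state* is a list $(s_1,\dots,s_n)$ of profiles. We call $s_i=(s_i^1,\dots,s_i^n)$ the *view* of $i$: its entry $s_i^i$ is his true strategy, and the other entries are his conjectures. The *true profile* is $x=(s_1^1,\dots,s_n^n)$, and the outcome of the state is $\Pi(x)$. The state is *confirmed* if every view agrees with $x$ at all positions in $\Pi(x)$. It is an *SCE* (Fudenberg and Kreps, 1995) if it is confirmed and each player best responds in his own view. An SCE whose views all equal $x$ is identified with the NE $x$.

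**Lemma 1** *The outcome of an SCE is the outcome of an NE.*

**Proof.** Let the SCE have true profile $x$ and outcome $\Pi$. Define a profile $y$, equal to $x$ at positions in $\Pi$. The path to any other position $\beta$ has a last node in $\Pi$. This is not a chance node, so it belongs to some player $j$; put $y[\beta]=s_j[\beta]$. Then $\Pi(y)=\Pi=\Pi(s_i)$ for every $i$.

Fix $i$ and $t\in S^i$. A play of $(y\mid t)$ can leave $\Pi$ only at a position of $i$. Hence $y$ agrees with $s_i$ all along that play, and $\pi((y\mid t),s^0)=\pi((s_i\mid t),s^0)$ for every $s^0$. Therefore

$$u^i(y\mid t)=u^i(s_i\mid t)\le u^i(s_i)=u^i(y).\qquad ∎$$

## 3 Learning and Returns

A *learning sequence* is a random sequence of states $s(l)=(s_1(l),\dots,s_n(l))$, $l=1,2,\dots$, with true profiles $x(l)$. At each date chance draws $s^0(l)$ from $\sigma$, independently of earlier dates, and the play is $\pi(l)=\pi(x(l),s^0(l))$.

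Throughout, every player $i$ *updates objectively*. This means that there are sets $A_i(l)\subseteq P\setminus P^i$, possibly random, such that for all $\alpha\in P\setminus P^i$,

$$s_i(l+1)[\alpha]=\begin{cases}x(l)[\alpha]&\text{if }\alpha\in A_i(l),\\ s_i(l)[\alpha]&\text{otherwise.}\end{cases} \tag{2}$$

Fix a realization of the sequence. Call a position $\alpha$ *settled* if $x(l)[\alpha]$ is eventually constant, and call that constant its *final move*. Once the true move is final, (2) can change a conjecture about it at most once. Thus

$$\text{at a settled position, every view is eventually constant.} \tag{3}$$

A *return* at $\alpha\in P^i$ is a pair of dates $(l,m)$, with $1<l<m$, such that

$$x(l-1)[\alpha]=x(m)[\alpha]\ne x(k)[\alpha]\quad\text{for }l\le k<m.$$

That is, $i$ abandons a move at $l$ and first takes it up again at $m$. A statement holds for *late* returns if it holds whenever $l$ is large enough.

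**Lemma 2** *Let $\alpha\in P^i$. If every late return $(l,m)$ at $\alpha$ satisfies*

$$u^i_\alpha(s_i(m))<u^i_\alpha(s_i(l)), \tag{4}$$

*then $\alpha$ is settled.*

**Proof.** Suppose the move at $\alpha$ changes infinitely often. From some date on, only moves that recur infinitely often are used. So each late date of change $l$ begins a return $(l,m)$, and $m$ is again a date of change. Repeating this gives, by (4), an infinite strictly decreasing sequence of values of $u^i_\alpha$. This is impossible, since $S$ is finite. ∎

## 4 The Two Convergence Theorems

Player $i$ *observes plays* if there is a deterministic infinite set $J(i)$ such that, for each $l\in J(i)$, the set $A_i(l)$ contains all his rivals' positions on $\pi(l)$. He *observes only plays* if, in addition, $A_i(l)\subseteq\pi(l)$ for all $l$. He *observes strategies* if he observes plays and $A_i(l)=P\setminus P^i$ for infinitely many $l$.

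In both theorems all players observe plays. Since the draws of chance are independent and $\sigma$ has full support, the following holds with probability one:

$$\text{for all } i\in N \text{ and } s^0\in S^0,\quad s^0(l)=s^0\text{ for infinitely many }l\in J(i). \tag{5}$$

The proofs concern a fixed realization satisfying (5), and use no further probabilistic argument.

Let the *trunk* $T$ be the set of nodes that can be reached from the root using only chance moves and final moves of settled positions. It may contain unsettled positions, but it stops at them.

**Lemma 3** *Suppose all players observe plays. Then, for all large $l$:*

*(a) $T\subseteq\Pi(s_i(l))$ for every $i$;*

*(b) if every position in $T$ is settled, the state $s(l)$ is confirmed and has outcome $T$.*

**Proof.** By the definition of $T$, both claims follow once every view prescribes the final move at every settled position $\alpha\in T$. The owner's view eventually does so by definition. For any other player $i$, choose $s^0$ so that chance follows the path to $\alpha$. For large $l$, the play $\pi(l)$ passes through $\alpha$ whenever $s^0(l)=s^0$. By (5), player $i$ therefore sees the final move at arbitrarily late dates, and by (2) he adopts and keeps it. There are only finitely many pairs $(i,\alpha)$ to consider. ∎

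Player $i$ *improves admissibly* if he best responds in $s_i(l)$ for infinitely many $l$ and obeys the *rationality constraint*: for all $l>1$ and $\alpha\in P^i$, if $s_i^i(l)$ and $s_i^i(l-1)$ differ somewhere in $\Gamma_\alpha$, then

$$u^i_\alpha\big(s_i(l)\mid s_i^i(l-1)\big)<u^i_\alpha(s_i(l)). \tag{6}$$

**Theorem 1** (Dubey and Haimanko) *Suppose every player updates objectively, observes plays, and improves admissibly. Then, with probability one, $s(l)$ is eventually constant, and its limit is an SCE with an NE outcome. If every player observes strategies, the limit is an NE.*

**Proof.** If some position is unsettled, choose one, $\alpha\in P^i$, that has no unsettled follower. Let $(l,m)$ be a late return at $\alpha$. The profiles $s_i(m)$ and $(s_i(l)\mid s_i^i(l-1))$ agree at $\alpha$ by the definition of a return, and at the positions following $\alpha$ by (3). So (6) is exactly (4), and Lemma 2 says that $\alpha$ is settled, a contradiction.

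Thus all positions are settled, and $s(l)$ is eventually constant by (3). The limit is confirmed by Lemma 3(b). Each player best responds in his limiting view, because he does so infinitely often. Hence the limit is an SCE, and Lemma 1 applies. If players observe strategies, (2) makes every limiting view equal to the true profile, so the limit is an NE. ∎

The second theorem makes no use of (6). It needs the following condition on payoffs, which holds generically:

$$u^i(r)=u^i(s)\ \Longrightarrow\ \Pi(r)=\Pi(s),\qquad\text{for all }i\in N\text{ and }r,s\in S. \tag{7}$$

**Theorem 2** (Dubey and Haimanko) *Assume (7). Suppose every player $i$ updates objectively, observes only plays, and best responds in $s_i(l)$ for all $l$. Then, with probability one, $\Pi(x(l))$ is eventually constant, and its limit is an NE outcome.*

**Proof.** Take a position $\alpha\in T$, owned by $i$, and a late return $(l,m)$ at $\alpha$. Let $\beta=x(m)[\alpha]$ be the abandoned move. The plays $\pi(l),\dots,\pi(m-1)$ avoid $\Gamma_\beta$, so the conjectures of $i$ in $\Gamma_\beta$ are the same at $l$ and at $m$.

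Let $t$ agree with $s_i^i(m)$ in $\Gamma_\alpha$ and with $s_i^i(l)$ elsewhere, and put $r=(s_i(l)\mid t)$. The profiles $r$ and $s_i(m)$ both choose $\beta$ at $\alpha$ and agree in $\Gamma_\beta$. Hence

$$u^i_\alpha(r)=u^i_\alpha(s_i(m)).$$

By Lemma 3(a), $\alpha\in\Pi(s_i(l))$. So $\beta$ lies in $\Pi(r)$ but not in $\Pi(s_i(l))$. Since $i$ best responds in $s_i(l)$, condition (7) gives $u^i(r)<u^i(s_i(l))$. By (1) and the last display, this is (4). Lemma 2 now says that $\alpha$ is settled.

Every position in $T$ is therefore settled. By Lemma 3(b), for all large $l$ the state $s(l)$ is confirmed and has outcome $T$. As all players best respond, it is an SCE, and $T$ is an NE outcome by Lemma 1. ∎

**Remark 1 (Ties)** The proof of Theorem 2 invokes (7) only to exclude two best responses to the same conjectures that have different conjectured outcomes. Ties among inferior outcomes are harmless. ∎

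**Remark 2 (The Need for Observation)** Lemma 3(a) is where a player learns that his position matters, and this step cannot be skipped. Let player 1 choose between Out, with payoffs $(0,0)$, and In, after which player 2 chooses between $(1,1)$ and $(2,2)$. Player 1 always chooses In. Player 2 conjectures Out, never observes anything, and alternates his moves. Both always best respond and (7) holds, yet the outcome alternates forever. Lemma 3 of Dubey and Haimanko (2000), which asks only that players observe *at most* plays, must therefore be read with an assumption that excludes this. Their Theorem 2 does exclude it and is unaffected. ∎

## References

1. Brihaye, T., G. Geeraerts, M. Hallet, and S. Le Roux (2017) "Dynamics and Coalitions in Sequential Games," *Electronic Proceedings in Theoretical Computer Science* **256**, pp. 136–150.

2. Dubey, P., and O. Haimanko (2000) "Unilateral Deviations with Perfect Information," Cowles Foundation Discussion Paper No. 1280, Yale University.

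3. Dubey, P., and O. Haimanko (2004) "Learning with Perfect Information," *Games and Economic Behavior* **46**, pp. 304–324.

4. Fudenberg, D., and D. Kreps (1995) "Learning in Extensive Form Games: I. Self-Confirming Equilibrium," *Games and Economic Behavior* **8**, pp. 20–55.

5. Fudenberg, D., and D. K. Levine (1993) "Self-Confirming Equilibrium," *Econometrica* **61**, pp. 523–545.

6. Kamada, Y. (2010) "Strongly Consistent Self-Confirming Equilibrium," *Econometrica* **78**, pp. 823–832.

7. Kukushkin, N. S. (2002) "Perfect Information and Potential Games," *Games and Economic Behavior* **38**, pp. 306–317.

8. Le Roux, S., and A. Pauly (2020) "A Semi-Potential for Finite and Infinite Games in Extensive Form," *Dynamic Games and Applications* **10**, pp. 120–144.

9. Milchtaich, I. (2026) "Potentials and Weak Potentials in Acyclic and Weakly Acyclic Games," arXiv:2608.25966.
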